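# A Square-Root Law for the Relaying Gain in Bursty Interference Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much an $L$-antenna relay increases the sum degrees of freedom (DoF) of a $K$-user single-antenna Gaussian interference channel with bursty traffic. The gains are constant, generic and globally known. Each transmitter is active with probability $p$, independently over time, and knows only its own traffic. For independent users, fixed $p<\frac12$, large $K$ and $1\le L\le K$, we prove that the relaying gain is $\Theta(\sqrt{KL})$. Thus a single-antenna relay, which can itself send at most one DoF, adds $\Theta(\sqrt K)$ DoF to the network. If the users instead form $C$ equal clusters, each driven by its own traffic process, the gain is $\Theta(\min\{\sqrt{KL},CL\})$. The same laws hold for fixed $p\in[\frac12,1)$ if each transmitter knows its own traffic a number of slots ahead that depends only on $p$. The scheme combines interference alignment with overhearing and index coding. The converse applies to all codes.

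## I. Introduction

Relays do not increase the DoF of generic fully connected networks whose transmitters are always on [3]. Bursty traffic changes this. Kim, Mohajer and Suh [1] determined the relaying gain in the bursty multiple access channel (MAC), and examined how it depends on the number of users, the number of relay antennas and the correlation of the traffic. In the MAC, the gain never exceeds the number of relay antennas. They remarked that the interference channel (IC) has more room for gains, since its users do not share a receiver, and that other bursty networks may need more elaborate relaying.

We address the same three questions for the $K$-user bursty IC. There the gain is not bounded by any function of the number of relay antennas.

### A. Example and Key Idea

**Example 1.** Take $K=q^2\ge4$ users with independent traffic, $p<\frac12$, and a single-antenna relay. Form $q$ groups of $q$ users. An active transmitter sends a *base layer* of $\beta$ DoF and a *side layer* of $\gamma=\frac1{6q}$ DoF, where $2\beta+\gamma=1$. The side layer carries an erasure code of rate $1-p$.

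At each receiver, the interfering base layers align, and so do the side layers of all other groups. The side layers of its own group stay separate.

- *At the relay*, the side layers align group by group. The relay decodes the $q$ group sums and broadcasts them with an erasure code of rate $1-p$.
- *While its transmitter is idle*, a receiver has about half of its signal space free. This is enough to decode the relay's broadcast and the side layers of its $q-1$ group mates. Subtracting the latter from the group sum reveals its own side layer.
- *While its transmitter is active*, the receiver cancels all of these signals. The remainder occupies $2\beta+\gamma=1$ DoF, so it decodes its base layer.

Each user obtains $p\beta+p(1-p)\gamma$ DoF, for a total of
$$\frac{pK}{2}+\frac{p(1-2p)}{12}\sqrt K .$$
Theorem 2 makes this accounting rigorous. Without the relay, no code exceeds $\frac{pK}2+1$.

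The key idea is to spend idle slots on collecting side information. Each relayed symbol then serves $\sqrt K$ receivers, and the relay never has to separate the users.

### B. Main Contribution

We show that the order of growth in Example 1 is optimal. More generally, we determine the relaying gain up to constants for all numbers of users, relay antennas and traffic clusters. The upper bound holds for every $p$. The matching lower bound uses only the traffic information assumed in [1] when $p<\frac12$, and a finite look-ahead when $\frac12\le p<1$.

### C. Practical Implications

The relay antennas never cooperate in our scheme, and the transmitters need no feedback. A small relay can therefore be useful even in a large network. These are high-SNR statements that rely on exact channel knowledge, and we make no claim about moderate SNR.

### D. Related Work

The closest work is that of Kim, Wang and Suh [2] on the two-user bursty MIMO IC with a relay and state feedback, where the gain can grow linearly in $L$. In one of their schemes, the relay broadcasts a sum and each receiver resolves it with side information gathered while idle. We build on that idea. Their transmitters place the side information by zero-forcing. Here they have one antenna each, and side information must coexist with alignment among $K$ users. For non-bursty traffic, Tannious and Nosratinia [4] found $K/2$ DoF even with a relay having $K$ or more antennas.

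We use several known tools:

- monomial interference alignment [5], [6];
- sums over cliques in index coding [7], and their use with overhearing [8];
- decoding sums at a relay [9];
- codewords chosen to match known defective positions [10];
- submodularity of the entropy of independent sums [11].

Lemma 1 is in the spirit of the dimension and entropy formulas of [12], [13]. We prove it by a standard random projection argument.

## II. Problem Formulation

Transmitter $k\in\{1,\dots,K\}$ has an independent uniform message $W_k$ for receiver $k$. Receiver $j$ and relay antenna $l\in\{1,\dots,L\}$ observe
$$Y_{jt}=\sum_k h_{jk}S_{kt}X_{kt}+\sum_l f_{jl}X_{Rlt}+Z_{jt},\qquad Y_{Rlt}=\sum_k g_{lk}S_{kt}X_{kt}+Z_{Rlt}.\tag{1}$$
The noises are i.i.d. $\mathcal{CN}(0,1)$, and each antenna has power constraint $P$. The complex gains are constant and known to all nodes. We assume throughout that they are *generic*, meaning algebraically independent over $\mathbb Q$. This holds for Lebesgue-almost all gains.

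The users form $C$ *clusters* of size $s=K/C$. Users in one cluster share a traffic state. The states are $\mathsf{Bern}(p)$, with $0<p\le1$, and are independent across clusters, over time, and of the messages and noises. The independent and fully dependent cases of [1] are $C=K$ and $C=1$.

The receivers know all states $\boldsymbol S$. The relay input at time $t$ is a function of $(Y_R^{t-1},\boldsymbol S^t)$. The input $X_{kt}$ is a function of $(W_k,S_k^{t+\tau})$, where $\tau\in\{0,1,\dots,\infty\}$ is the *look-ahead*. The assumption of [1] is $\tau=0$.

With $R_\Sigma(P)$ denoting the sum capacity, define
$$\mathsf{DoF}(L)=\limsup_{P\to\infty}\frac{R_\Sigma(P)}{\log P},\qquad \Delta\mathsf{DoF}=\mathsf{DoF}(L)-\mathsf{DoF}(0).$$
Our lower bounds also hold for the limit inferior.

## III. Main Results

**Theorem 1.** *Let the gains be generic, let $L\ge1$, and put*
$$\Phi=\min\{\sqrt{pKL},\ pCL,\ pK\}.$$

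*(a) For all $p$ and $\tau$,* $\ \mathsf{DoF}(L)\le\frac{pK}2+3\Phi$.

*(b) For $p<\frac12$ and all $\tau\ge0$,* $\ \mathsf{DoF}(L)\ge\frac{pK}2+\frac{(1-2p)^2}{104}\Phi$.

*(c) For $\frac12\le p<1$ and $\tau\ge\frac{400}{(1-p)^3}$,* $\ \mathsf{DoF}(L)\ge\frac{pK}2+\frac{(1-p)^4}{416}\Phi$.

*(d) For all $p$ and $\tau$,* $\ \frac{pK}2\le\mathsf{DoF}(0)\le\frac{pK}2+1$. *If $s\ge2$, then $\mathsf{DoF}(0)=\frac{pK}2$.*

*Proof.* Appendix C derives this from the two bounds below. ∎

To state the inner bound, take integers $0\le c<m$. Let $\mathcal S,\mathcal S'$ be independent random subsets of $\{1,\dots,m\}$, each containing every element independently with probability $p$. Define
$$w=1-\frac cm,\qquad \mu=\frac{2}{pm}\,\mathbb E\min\{(|\mathcal S|-c)^+,\,|\mathcal S\setminus\mathcal S'|\}-w.\tag{2}$$
For $(m,c)=(1,0)$, this gives $\mu=1-2p$.

**Theorem 2 (inner bound).** *Let the gains be generic, $L\ge1$, $p<1$ and $m\le\tau+1$. Take integers $1\le q\le C$ and $\kappa\ge1$, and put*
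$$a=\Big\lceil\frac{K}{qL}\Big\rceil,\qquad \delta=\Pr\big[\mathsf{Bin}((q-2)^+,p)\ge\kappa\big],\qquad \omega=(1-p)(1-\delta).$$
*If $\mu>2\delta$, then*
$$\mathsf{DoF}(L)\ge\frac{pK}{2}+\frac{pK(\mu-2\delta)}{4(\kappa+1+a/\omega)}.\tag{3}$$

*Proof outline.* Groups have at most $q$ users, and each relay antenna serves at most $a$ groups. A receiver overhears when it is idle and at most $\kappa$ of its group mates are active. With look-ahead, all side layers also lie in one code of length $m$ and rate $w$, which reduces the interference they cause. See Appendix A. ∎

Example 1 follows by taking $(m,c)=(1,0)$ and $\kappa=q-1$.

**Theorem 3 (outer bound).** *Let the gains be generic. For all $p$, $\tau$ and $L\ge0$,*
$$\mathsf{DoF}(L)\le\min\Big\{pK,\ \frac{pK}2+\frac{pC(L+1)}2\Big\}.\tag{4}$$
*Moreover, for every integer $1\le b\le C/2$,*
$$\mathsf{DoF}(L)\le\frac{pK}2+\frac{pCL}{2b}+\frac{C}{C-2b+1}\Big(L+\frac{(3b-1)s}{4}\Big).\tag{5}$$

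*Proof outline.* We test $2b$ random clusters against the background signal produced by the others. The background does not depend on the traffic of the tested clusters. So we may rerun $b$ of them on one common traffic sequence without changing what each, taken alone, leaks through the background.

This shows that the background has large entropy on a random set of slots, even given all remaining slots. Decodability of the other $b$ clusters bounds the same entropy from above. See Appendix B. ∎

## IV. Gain Scalabilities

**Corollary 1.** *Fix $p<\frac12$, and let the traffic be independent across users. If $L\ge1$ and $K/L\to\infty$, then*
$$\frac{(1-2p)\sqrt{1-p}}{8}-o(1)\le\frac{\Delta\mathsf{DoF}}{\sqrt{pKL}}\le\sqrt{\frac32}+o(1).$$

*Proof.* See Appendix C. ∎

The gain thus has the order of the geometric mean of the number of relay antennas and the mean number of active users. The denominator in (3) shows why. Overhearing costs about $pq$ side layers, and listening to the relay costs about $K/(qL)$. The best group size balances these costs.

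In order of magnitude, quadrupling the number of antennas only doubles the gain. The gain per user is of order $\sqrt{L/K}$, so for a fixed relay it vanishes while the total gain diverges.

## V. Relaying Gains under Correlated Traffic

**Corollary 2.** *Fix $p$ and $\tau$ as in Theorem 1(b) or (c). For all sufficiently large $K$, all $1\le L\le K$ and all $C$ dividing $K$,*
$$\Delta\mathsf{DoF}=\Theta\big(\min\{\sqrt{KL},\,CL\}\big),$$
*with constants depending only on $p$.*

*Proof.* Here $\Phi$ lies between $p$ and $1$ times the displayed minimum. If $s\ge2$, Theorem 1 gives the claim directly. If $s=1$, then $\Phi\ge p\sqrt K$, which absorbs the additive $1$ in part (d). ∎

For the MAC, [1] shows that a sufficiently large relay gains more from fully dependent traffic than from independent traffic, and notes exceptions for small relays. In the IC, under the conditions of Corollary 2, independent traffic is better by a factor of order $\sqrt{K/L}$. Users who are always active together cannot overhear each other in idle slots. Full independence is not needed: on the order of $\sqrt{K/L}$ traffic processes already give the full order of gain.

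## VI. Conclusion

We established a square-root law for the relaying gain in bursty interference networks with generic gains, and determined how clustered traffic limits it. Two questions remain open. Our leading constants do not match. Also, for $\frac12\le p<1$ without look-ahead, we have proved the square-root upper bound but no matching lower bound.

## Appendix A: Proof of Theorem 2

### A. From linear schemes to Gaussian codes

All dimensions in this appendix are over $\mathbb Q$. In a *linear scheme* with $n$ slots, user $k$ has data in $\mathbb Q^{e_k}$. Its symbol $x_{kt}\in\mathbb C^d$ is a $\mathbb Q$-linear function of the data. This function may depend on $S_k^{\min(t+\tau,n)}$, and is zero when $S_{kt}=0$.

Each relay antenna sends a vector in $\mathbb C^d$ that is a fixed $\mathbb Q$-linear function of its earlier outputs. The outputs $y_{jt},y_{Rlt}\in\mathbb C^d$ are given by (1) without noise, coordinate by coordinate. For given states, let $\mathcal Y_j$ be the space of all output sequences $y_j=(y_{jt})_{t\le n}$.

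**Lemma 1.** *Suppose that, for some integer $D$:*

*(i) each $y_{Rlt}$ lies in a state-independent space of dimension at most $D$.*

*Suppose also that, with probability at least $1-\eta$ over the states, the following hold for every $j$:*

*(ii) $y_j$ determines the data of user $j$;*

*(iii) $\dim\{y\in\mathcal Y_j:\ y_t=0\text{ for }t\notin J\}\le D|J|$ for every set $J$ of slots.*

*Then $\mathsf{DoF}(L)\ge(1-\eta)\sum_k e_k/(nD)$.*

*Proof.* Draw the data entries uniformly from $\{1,\dots,Q\}$. There are finitely many state realizations, so in suitable bases all outputs have integer coordinates of size $O(Q)$. An affine space of dimension $e$ projects injectively onto some $e$ coordinates. Hence, for a constant $A_1\ge1$ depending only on the scheme:

- each $y_{Rlt}$ takes at most $(A_1Q)^D$ values over all data and states;
- an affine subspace of $\mathcal Y_j$ of dimension $e$ contains at most $(A_1Q)^e$ possible outputs.

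Run $N$ copies of the scheme with independent data and the same states. Let the vectors $\theta_{ti}\in\mathbb C^d$ have independent entries uniform on the unit disc. An antenna with symbols $x_t^{(1)},\dots,x_t^{(N)}$ transmits
$$\alpha\sum_{i=1}^N\theta_{ti}^{\mathsf T}x_t^{(i)},\qquad \alpha=\frac{\sqrt P}{A_2N}.$$
Here $A_2$ depends on the scheme and $Q$, and is chosen to meet the power constraint. While the relay is correct, every antenna observes $\alpha\sum_i\theta_{ti}^{\mathsf T}y_t^{(i)}$ plus noise.

In each slot, each relay antenna picks an $N$-tuple of possible outputs whose image is within distance $N$ of its observation. If there is none, it picks any possible tuple. Each receiver does the same with $N$-tuples of entire output sequences, requiring distance at most $N$ in every slot.

With probability tending to one as $N\to\infty$, all noises have modulus at most $N$. The true tuple then passes the test. A tuple differing from it by $(\Delta_t^{(i)})$ can pass in slot $t$ only if
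$$\Big|\sum_i\theta_{ti}^{\mathsf T}\Delta_t^{(i)}\Big|\le 2N/\alpha.$$
Suppose the difference is nonzero in slot $t$. Its nonzero entries belong to a fixed finite set. Conditioning on all but one suitable entry of $\theta$ shows that the displayed event has probability at most $A_3N^4/P$, with $A_3$ independent of $N$ and $P$. These events are independent across slots.

By (iii), at most $(A_1Q)^{ND|J|}$ tuples differ from the true one exactly on $J$. Set
$$N=\Big\lfloor\frac{(1-\epsilon)\log P}{D\log(A_1Q)}\Big\rfloor.$$
The union bound at a receiver is then
$$\sum_{J\ne\varnothing}(A_3N^4P^{-\epsilon})^{|J|}\to0\qquad(P\to\infty).$$
By (i), the same estimate with $|J|=1$ applies to the relay, successively in each slot.

By (ii), some fixed choice of $\theta$ therefore gives error probability at most $\eta+o(1)$. Repeating the $n$-slot block creates a memoryless interference channel from data to estimates. By random coding and Fano's inequality, the users simultaneously achieve $(1-\eta-o(1))Ne_k\log Q-\log2$ per block. Let $P\to\infty$, then $Q\to\infty$ and $\epsilon\to0$. ∎

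### B. Groups and parameters

List the users cluster by cluster, and deal them cyclically into $\lceil K/q\rceil\ge s$ groups. Each group has at most $q$ members, all from different clusters. Assign at most $a$ groups to each relay antenna. Write $\Gamma(j)$ for the group of user $j$, and $l(\Gamma)$ or $l(j)$ for the assigned antenna.

Fix a rational $\gamma$ with
$$0<\gamma<\gamma^*:=\frac1{2(\kappa+1+a/\omega)}.$$
Choose a rational $\rho>a\gamma/\omega$ with $(\kappa+1)\gamma+\rho<\frac12$. Then $\rho<\frac{1-w\gamma}2$, so we can choose a rational $\beta$ strictly between these two numbers. For all small $\epsilon>0$,
$$(1+\epsilon)\big(\beta+(\kappa+1)\gamma+\rho\big)\le1,\tag{6}$$
$$(1+\epsilon)(2\beta+w\gamma)\le1,\tag{7}$$
$$(1+\epsilon)a\gamma\le(1-\epsilon)\omega\rho.\tag{8}$$

### C. Signal spaces

Choose a leader $k_\Gamma$ in each group, and put $\lambda_\Gamma=g_{l(\Gamma),k_\Gamma}$. Define
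$$\mathcal G_0=\{h_{jk}:j\ne k\}\cup\{g_{lk}\}\cup\{f_{jl}:l\ne l(j)\},$$
$$\mathcal G_1=\{h_{jk}:\Gamma(j)\ne\Gamma(k)\}\cup\{g_{lk}:l\ne l(k)\}\cup\{g_{l(k),k}/\lambda_{\Gamma(k)}:k\text{ not a leader}\}.$$
Each family is algebraically independent. Genericity also gives three facts:

- **(F1)** For each $j$, the numbers $1,h_{jj},f_{j,l(j)}$ are linearly independent over $\mathbb Q(\mathcal G_0)$.
- **(F2)** For each $j$, the numbers $1$ and $h_{jk}$, $k\in\Gamma(j)$, are linearly independent over $\mathbb Q(\mathcal G_1)$.
- **(F3)** The number $1$ and all the $\lambda_\Gamma$ are linearly independent over $\mathbb Q(\mathcal G_1)$.

Let $\mathsf M_i$ be the span of the monomials in $\mathcal G_i$ with all exponents less than $\nu$. Define $\mathsf M_i^+$ in the same way with exponents at most $\nu$. Then $\mathsf M_i\subseteq\mathsf M_i^+$ and $\xi\mathsf M_i\subseteq\mathsf M_i^+$ for $\xi\in\mathcal G_i$. For large $\nu$, $\dim\mathsf M_i^+\le(1+\epsilon)\dim\mathsf M_i$.

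Choose integers $D,d_0,d_1$ such that $\rho D$ is an integer and the direct powers
$$\mathsf B=\mathsf M_0^{d_0},\qquad \mathsf U=\mathsf M_1^{d_1}$$
have dimensions $\beta D$ and $\gamma D$. Define $\mathsf B^+$ and $\mathsf U^+$ likewise from $\mathsf M_0^+$ and $\mathsf M_1^+$. Fix a subspace $\mathsf B_R\subseteq\mathsf B$ of dimension $\rho D$.

User $k$ sends $(b_{kt},u_{kt})\in\mathsf B\times\mathsf U$, and relay antenna $l$ sends $(z_{lt},0)$ with $z_{lt}\in\mathsf B_R$. Receiver $j$ gets
$$y_{jt}=\Big(i_{jt}+h_{jj}b_{jt}+f_{j,l(j)}z_{l(j),t},\ \ v_{jt}+\sum_{k\in\Gamma(j)}h_{jk}u_{kt}\Big).\tag{9}$$
Here $i_{jt}\in\mathsf B^+$ collects the other users' base layers and the other relay antennas, and
$$v_{jt}=\sum_{k\notin\Gamma(j)}h_{jk}u_{kt}\in\mathsf U^+.$$
By (F1) and (F2), $y_{jt}$ determines every term in (9).

The first component of $y_{Rlt}$ lies in $\mathsf B^+$. The second is an element of $\mathsf U^+$ plus $\sum_{\Gamma:\,l(\Gamma)=l}\lambda_\Gamma\sigma_{\Gamma t}$, where
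$$\sigma_{\Gamma t}=\sum_{k\in\Gamma}\frac{g_{lk}}{\lambda_\Gamma}u_{kt}\in\mathsf U^+.\tag{10}$$
By (F3), these group sums are linear functions of $y_{Rlt}$. The output lies in a fixed space of dimension at most $(1+\epsilon)(\beta+(a+1)\gamma)D$. This is at most $D$, by (6) and $a\gamma<\rho$. So condition (i) of Lemma 1 holds.

### D. Coding over time

Let $\mathcal C\subseteq\mathbb Q^m$ be the kernel of a $c\times m$ Vandermonde matrix with distinct nodes. The subspace $\mathcal C_{\mathcal S}$ of codewords supported in a set $\mathcal S$ satisfies
$$\dim\mathcal C_{\mathcal S}=(|\mathcal S|-c)^+\le w|\mathcal S|.\tag{11}$$
Consequently, restricting $\mathcal C_{\mathcal S}$ to a set $J$ of positions has rank $\min\{(|\mathcal S|-c)^+,|\mathcal S\cap J|\}$.

Use $T+1$ frames of $n_0$ slots, each divided into blocks of $m$ slots. Call a slot *clear for $j$* if user $j$ is idle and at most $\kappa$ members of $\Gamma(j)$ are active. States within a group are independent, so a slot is clear with probability at least $\omega$.

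For $k\in\Gamma(j)\setminus\{j\}$, the probability that $k$ is active, $j$ is idle and the slot is not clear is at most $p\delta$. Let $\mathcal S_k$ be the active set of $k$ in a block. By (2), the restriction of $\mathcal C_{\mathcal S_k}$ to the slots clear for $j$ has expected rank at least $mr$, where
$$r=\frac p2(w+\mu-2\delta).$$
Also $\mathbb E\dim\mathcal C_{\mathcal S_k}\ge mr$ for every $k$.

Call the states *typical* if, in every frame:

- every user has at least $(1-\epsilon)pn_0$ active slots and $(1-\epsilon)\omega n_0$ clear slots;
- each of the ranks and dimensions just described sums over the blocks to at least $(1-\epsilon)rn_0$.

For fixed $T$, the probability of typicality tends to one as $n_0\to\infty$. The users send fresh data in frames $1,\dots,T$, and zero in the last frame.

*Base layer.* User $k$ sends $\lfloor(1-\epsilon)pn_0\rfloor$ free elements of $\mathsf B$, one per active slot, until they or the frame run out.

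*Side layer.* User $k$ has a data vector of dimension $\lfloor(1-\epsilon)rn_0\gamma D\rfloor$. In each block it sends the image of this vector under a linear map into $\mathcal C_{\mathcal S_k}\otimes\mathsf U\subseteq\mathsf U^m$. There is a separate map for each block and active set. This needs look-ahead $m-1\le\tau$. Since all users employ the same code $\mathcal C$, in every block
$$(v_{jt})_t\in\mathcal C\otimes\mathsf U^+.\tag{12}$$

*Relay.* Antenna $l$ collects its sums (10) over a frame. This list lies in a space of dimension at most $(1+\epsilon)a\gamma Dn_0$. In each slot of the next frame, it sends a linear image of the list in $\mathsf B_R$. It sends zero in the first frame.

Choose these maps so that, for all typical states, the following hold in each frame concerned:

- **(P1)** The side symbols of each user determine its side data.
- **(P2)** For $k\in\Gamma(j)\setminus\{j\}$, the side symbols of $k$ in the slots clear for $j$ already determine its side data.
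- **(P3)** The symbols $z_{l(j),t}$ in the slots clear for $j$ determine the list being sent.

Each requirement asks that a stack of freely chosen linear maps be injective. By typicality and (8), the available ranks sum to at least the dimension of the domain. So each requirement holds outside the zero set of a nonzero polynomial in the matrix entries. There are finitely many requirements, and one rational choice meets them all.

### E. Decodability

Fix typical states. Condition (ii) follows from (9) and (P1).

For (iii), split $J$ into the slots $J_1$ that are clear for $j$, the other idle slots $J_2$, and the active slots $J_3$. Consider the outputs supported in $J$.

1. In a clear slot, $b_{jt}=u_{jt}=0$ and at most $\kappa$ group mates are active. By (6) and (9), $y_{jt}$ ranges over at most $D$ dimensions. So restriction to $J_1$ has rank at most $D|J_1|$.

2. An output in the kernel of this restriction vanishes on all clear slots. By (P2) and (P3), the side data of all group mates vanish, as do all lists and symbols of antenna $l(j)$. Then (10) forces $u_{jt}=0$ for every $t$. The output therefore has the form $(i_{jt}+h_{jj}b_{jt},\,v_{jt})$. On this kernel, restriction to $J_2$ has rank at most $(1+\epsilon)(\beta+\gamma)D|J_2|\le D|J_2|$.

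3. If the output also vanishes on $J_2$, then $i_j$, $b_j$ and $v_j$ are supported in $J_3$. By (11), (12) and (7), such outputs span at most $(1+\epsilon)(2\beta+w\gamma)D|J_3|\le D|J_3|$ dimensions.

Adding the three bounds proves (iii).

Apply Lemma 1, and let $n_0\to\infty$, $T\to\infty$ and $\epsilon\to0$. This gives $\mathsf{DoF}(L)\ge K(p\beta+r\gamma)$. As $\beta\to\frac{1-w\gamma}2$, the right side tends to
$$\frac{pK}2+\frac{pK\gamma}2(\mu-2\delta).$$
Letting $\gamma\to\gamma^*$ proves (3). ∎

**Remark 1.** With no relay and only the base layer, built on the cross gains $h_{jk}$, each output ranges over at most $(2+\epsilon)\beta D$ dimensions per slot. Every $\beta<\frac12$ is then feasible, so $\mathsf{DoF}(0)\ge pK/2$ for all $p$ and $C$.

## Appendix B: Proof of Theorem 3

Fix a reliable sequence of codes of length $n$ and rates $R_k$. Write $R(\mathcal A)=\sum_{k\in\mathcal A}R_k$ and $x_k=(S_{kt}X_{kt})_{t\le n}$. Constants in $O(\cdot)$ do not depend on $n$, $P$ or the code, and $\Lambda$ denotes $\log P+O(1)$.

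Give $Y_R$ to every receiver. Receiver $j$ can then remove the relay's signal, so it can decode from $(\bar Y_j,Y_R,\boldsymbol S)$, where $\bar Y_j=\sum_kh_{jk}x_k+Z_j$.

We use the Gaussian maximum entropy bound in two forms. One antenna's observation has differential entropy at most $n\Lambda$. Its restriction to a $\mathsf{Bern}(p)$ set of slots, given that set, has entropy at most $np\Lambda$. The second form holds because conditioning on a slot being in the set increases its second moment by a factor of at most $1/p$. The unit-variance noises have nonnegative entropy.

**Lemma 2.** *Run the encoders of a set $\mathcal A$ of users on arbitrarily coupled state sequences $\boldsymbol S'$, each i.i.d. $\mathsf{Bern}(p)$ over time, with $\boldsymbol S'$ independent of the messages and noise. If $H$ is a fixed matrix of full column rank $|\mathcal A|$, then*
$$I(W_{\mathcal A};Hx_{\mathcal A}+Z\mid\boldsymbol S')\ge nR(\mathcal A)-O(n).$$

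*Proof.* Give receiver $k$ all other messages. Fano's inequality and reduction to a sufficient statistic yield
$$nR_k\le I(W_k;x_k+N_k\mid S_k)+o(n),\tag{13}$$
where $N_k$ is white Gaussian noise of a fixed variance $\sigma^2$.

A left inverse of $H$ produces $x_k+N_k'$ for each $k\in\mathcal A$, with $N_k'$ white of a fixed variance $\sigma'^2$. Replacing $N_k$ by $N_k'$ lowers the information in (13) by at most $n\log^+(\sigma'^2/\sigma^2)$, because adding independent noise cannot lower entropy. Since the messages are independent, the joint information is at least the sum of these individual informations. ∎

### A. Proof of (4)

By (13), $R_k\le p\Lambda$. This gives the first bound in (4).

Let $\mathcal A,\mathcal B$ be disjoint subsets of one cluster with $|\mathcal A|\le|\mathcal B|+L$. Condition on $\boldsymbol S$ and on all messages outside $\mathcal A\cup\mathcal B$. Fano's inequality and Lemma 2 give
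$$nR(\mathcal B)+nR(\mathcal A)\le I(W_{\mathcal B};\bar Y_{\mathcal B},Y_R)+I(W_{\mathcal A};\bar Y_{\mathcal B},Y_R\mid W_{\mathcal B})+O(n).$$
Only the cluster's active slots carry information. Hence
$$R(\mathcal A\cup\mathcal B)\le p(|\mathcal B|+L)\log P+O(1).\tag{14}$$

If $L<s$, take $|\mathcal B|=\lceil(s-L)/2\rceil$ and let $\mathcal A$ be the rest of the cluster. The cluster then has at most $p(s+L+1)/2$ DoF. If $L\ge s$, the same follows from $R_k\le p\Lambda$. Summing over clusters proves (4).

### B. Proof of (5)

Choose distinct clusters $\mathcal A_1,\dots,\mathcal A_b$ and $\mathcal B_1,\dots,\mathcal B_b$, with unions $\mathcal A$ and $\mathcal B$. Let $\mathcal T$ be the set of remaining users.

Let $V_0$ be the observation at the relay when only $\mathcal T$ transmits, noise included. Let $V_i$ be the corresponding observation at the $s$ receivers of $\mathcal B_i$. The array $V^i=(V_0,\dots,V_i)$ involves $L+is$ antennas.

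For a chosen cluster $\mathcal Q$, let $H_{i,\mathcal Q}$ be its gain matrix to these antennas. Define its *leakage* by
$$\ell_i(\mathcal Q)=I(W_{\mathcal Q};V^i+H_{i,\mathcal Q}x_{\mathcal Q}\mid\boldsymbol S)=h(V^i+H_{i,\mathcal Q}x_{\mathcal Q}\mid\boldsymbol S)-h(V^i\mid\boldsymbol S).$$

Draw a fresh i.i.d. $\mathsf{Bern}(p)$ state sequence, with active set $E$ and idle set $E^c$. Brackets denote restriction to a set of slots. From now on, all entropies are conditioned on all state sequences, including the fresh one. Put
$$\varphi_i=h(V^i)-h(V^i[E^c]).$$
Then $\varphi_0\le h(V_0[E])\le npL\Lambda$.

**Step 1: an upper bound on $\varphi_b$.** Let $\tilde V^i=V^i+H_{i,\mathcal B_i}x_{\mathcal B_i}$, and let $E_i$ be the active set of $\mathcal B_i$. Reveal the messages of the other chosen clusters. Fano's inequality gives $nR(\mathcal B_i)\le\ell_i(\mathcal B_i)+o(n)$.

Since $\tilde V^i$ and $V^i$ agree on $E_i^c$,
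$$\begin{aligned}
\ell_i(\mathcal B_i)-\ell_{i-1}(\mathcal B_i)&=h(\tilde V_i\mid\tilde V^{i-1})-h(V_i\mid V^{i-1})\\
&\le h(\tilde V_i[E_i])+h(V_i[E_i^c]\mid V^{i-1}[E_i^c])-h(V_i\mid V^{i-1})\\
&\le nps\Lambda-(\varphi_i-\varphi_{i-1}).
\end{aligned}$$
The last line uses that $E_i$ has the law of $E$ and is independent of $(V^i,S_{\mathcal T})$. Summing over $i$ gives
$$nR(\mathcal B)+\varphi_b\le np(bs+L)\Lambda+\sum_{i=1}^b\ell_{i-1}(\mathcal B_i)+o(n).\tag{15}$$

**Step 2: a lower bound on $\varphi_b$.** Run every encoder in $\mathcal A$ on the fresh state sequence, and call the emitted signals $x_k'$. Put
$$G_i=H_{b,\mathcal A_i}x'_{\mathcal A_i},\qquad V'=V^b+\sum_{i=1}^bG_i.$$
Given the states, $V^b,G_1,\dots,G_b$ are independent. By data processing,
$$h(V')-h(V^b)=\sum_i I\Big(G_i;V^b+\sum_{i'\le i}G_{i'}\Big)\le\sum_iI(G_i;V^b+G_i)=\sum_i\ell_b(\mathcal A_i).$$
The last equality holds because each cluster, taken alone with the background, has its original joint law.

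On the other hand, $V'[E^c]=V^b[E^c]$. Conditioning on $W_{\mathcal T}$ gives
$$h(V')-h(V^b[E^c])=h(V'[E]\mid V^b[E^c])\ge h\Big(\Big(\sum_iG_i+Z\Big)[E]\Big)\ge nR(\mathcal A)-O(n).$$
The last step is Lemma 2. It applies because the $(L+bs)\times bs$ gain matrix of $\mathcal A$ has full column rank. Subtracting the two displays,
$$\varphi_b\ge nR(\mathcal A)-\sum_{i=1}^b\ell_b(\mathcal A_i)-O(n).\tag{16}$$

**Step 3: averaging.** Choose the ordered list of $2b$ clusters uniformly at random. Each leakage $\ell_i(\mathcal Q)$ in (15) and (16) has $\mathcal Q\notin\{\mathcal B_1,\dots,\mathcal B_i\}$.

Condition on $\mathcal B_1,\dots,\mathcal B_i$ and on the set $\mathcal T\cup\mathcal Q$. Then $\mathcal Q$ is uniform among the $C-2b+1$ clusters of that set, and the observation $V^i+H_{i,\mathcal Q}x_{\mathcal Q}$ is the same for each choice. The messages are independent, so their informations about this observation sum to at most $n(L+is)\Lambda$. Thus
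$$\mathbb E\,\ell_i(\mathcal Q)\le\frac{n(L+is)\Lambda}{C-2b+1}.$$

Combine (15) and (16), average, and let $n\to\infty$ and then $P\to\infty$:
$$\frac{2b}{C}\,\mathsf{DoF}(L)\le p(bs+L)+\frac{\sum_{i=1}^b\big(L+(i-1)s\big)+b(L+bs)}{C-2b+1}.$$
Multiplying by $C/(2b)$ gives (5). ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

**Theorem 1(a).** By (4), the excess over $pK/2$ is at most $\min\{pK/2,\,pCL\}$. Put $y=\sqrt{pKL}$. It remains to treat the case $3y<\min\{pK/2,\,pCL\}$.

In that case $y<K/6$, $L<y/6$ and $s<y/3$. Take $b=\lfloor y/s\rfloor$, so that $2y/3<bs\le y$ and $2b<C/3$. By (5), the excess is at most
$$\frac{y^2}{2bs}+\frac32\Big(\frac y6+\frac{3y}4\Big)\le\frac{17}{8}y<3y.$$

**Theorem 1(b).** We show that, whenever $m\le\tau+1$ and $\mu>0$,
$$\mathsf{DoF}(L)\ge\frac{pK}2+\frac{\mu^2}{104}\Phi.\tag{17}$$
The expectation in (2) is at most both $mpw$ and $mp(1-p)$, so $\mu\le1-p$. Put
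$$x=\frac{pK}{\Phi}=\max\Big\{\sqrt{\frac{pK}L},\ \frac K{CL},\ 1\Big\},\qquad q=\Big\lceil\frac K{xL}\Big\rceil,\qquad\kappa=\Big\lceil\frac{8x}\mu\Big\rceil.$$
Then $q\le C$, $qp\le2x$ and $a\le2x$. Markov's inequality gives $\delta\le\mu/4$, and hence $\omega\ge3\mu/4$. Therefore
$$\kappa+1+\frac a\omega\le\frac{10x}\mu+\frac{8x}{3\mu}\le\frac{13x}\mu.$$
Substituting in (3) proves (17). Part (b) is the case $(m,c)=(1,0)$.

**Theorem 1(c).** Take $m=\lceil400/(1-p)^3\rceil$ and $c=\lceil p^2m\rceil$. Then $c<m$ and $w\le1-p^2$.

Both $|\mathcal S|-c$ and $|\mathcal S\setminus\mathcal S'|$ have mean at least $mp(1-p)-1$ and variance at most $m(1-p)$. So the expectation in (2) is at least $mp(1-p)-1-2\sqrt{m(1-p)}$. Since $p\ge\frac12$,
$$\mu\ge(1-p)^2-\frac4m-8\sqrt{\frac{1-p}m}\ge\frac{(1-p)^2}2.$$
Now apply (17).

**Theorem 1(d).** The lower bound is Remark 1. If $s\ge2$, (14) shows that any two users in a cluster have at most $p$ DoF together, and averaging over pairs gives $pK/2$. If $s=1$ and $K\ge2$, (5) with $b=1$ bounds the excess by $\frac K{2(K-1)}\le1$. The case $K=1$ follows from (4). ∎

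**Corollary 1.** Here $C=K$. Both $y=\sqrt{pKL}$ and $x=\sqrt{pK/L}$ tend to infinity, with $L=o(y)$ and $y=o(K)$.

For the upper bound, take $b=\lceil\sqrt{2/3}\,y\rceil$ in (5). The excess is at most $(\sqrt{3/2}+o(1))y$.

For the lower bound, apply Theorem 2 with $(m,c)=(1,0)$ and
$$q=\Big\lceil\frac{x}{p\sqrt{1-p}}\Big\rceil,\qquad\kappa=\lceil qp+(qp)^{2/3}\rceil.$$
Eventually $q\le K$, and $\delta\to0$ by Chebyshev's inequality. Both $\kappa$ and $a/\omega$ equal $(1+o(1))x/\sqrt{1-p}$. So (3) gives an excess of at least $\big(\tfrac18(1-2p)\sqrt{1-p}-o(1)\big)y$.

By Theorem 1(d), the excess differs from $\Delta\mathsf{DoF}$ by at most one. ∎
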